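# State space models can trade contraction for width on $n$-gram languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nandakumar, Qu, Mi and Liu showed that a one-layer, time-invariant state space model (SSM) with a ReLU readout can express any $n$-gram model, using a nilpotent transition matrix to erase old words. We determine how far nilpotency can be relaxed in this architecture. Fix a non-constant $n$-gram model with positive probabilities and a sufficiently small error. If all eigenvalues must have modulus at least $\rho\in[1/2,1]$, the least width that expresses the model up to length $N$ is $\Theta(\min\{\sqrt N,1/(1-\rho)\})$. At any asymptotically smaller width, the average cross-entropy gain over the unigram model tends to zero. For languages with a primitive rule graph, and models whose prediction identifies the last word, we show that $\sum_i\max\{0,\log(1/|\lambda_i|)\}$ must be at least the entropy of the language, up to an error that vanishes at width $o(\sqrt N)$. This threshold is exact when all $n$-grams are allowed. The lower bounds permit arbitrary real weights.

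## 1 Introduction

State space models read text through a linear recurrence $h_t=Ah_{t-1}+Bx_t$. Successful designs place the eigenvalues of $A$ near the unit circle, so that information persists in the state (Gu et al., 2022; Orvieto et al., 2023). An $n$-gram model calls for the opposite ability, since its prediction ignores everything except the last $n-1$ words.

Nandakumar et al. (2025) proved that an SSM with one neuron per rule expresses any $n$-gram model. Their matrix $A$ is nilpotent, so old words disappear from the state. Trained matrices are not nilpotent, and in their Section 5.2 the authors check instead whether the eigenvalues lie inside the unit disc. This leaves open how much decay is needed, and whether additional neurons can replace it.

Counting the information in the state does not answer the question. Because $e^{i}$ is transcendental, a planar rotation by one radian stores a binary sequence of any given length without loss. A lower bound has to show that the readout cannot recover the last word from such a state, even if the weights are arbitrary reals chosen for the given length.

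In this paper we prove such a bound, together with a matching construction. Our contributions are the following.

- We find the optimal width under a lower bound on the moduli of the eigenvalues, for two broad classes of $n$-gram models (Theorem 4.1). For orthogonal transitions it is $\Theta(\sqrt N)$.
- For primitive languages and models that identify the last word, we bound the contraction of $A$ from below by the entropy of the language, with an explicit finite-length error (Theorem 4.2).
- For models with positive probabilities, we show that a narrow SSM with little contraction predicts hardly better than the unigram model (Theorem 4.3).
- We show that the obstruction comes from the linearity of the recurrence. A ReLU recurrent neural network (RNN) with an orthogonal matrix expresses any $n$-gram model at a width independent of $N$ (Proposition 4.6).

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the results and outlines their proofs, and Section 5 discusses their limits. Complete proofs are in Appendix A.

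## 2 Related work

**On the expressiveness of SSMs.** The closest result is Theorem 4.1 of Nandakumar et al. (2025), described above. Sarrof et al. (2024) read recent symbols from the digits of the recurrence $h_t=h_{t-1}/4+x_t$, and Proposition 4.4(b) uses the same idea. Orvieto et al. (2024) prove universality for linear recurrences followed by a feedforward network, with a state dimension that is linear in the length for general inputs. We ask for the least contraction, and the least width, that an $n$-gram model requires.

**Lower bounds for long memory.** Jelassi et al. (2024) bound the ability of finite-state models to copy long strings. François et al. (2025) bound the error of a linear filter that recalls a distant input, and Song (2026) studies the linear state dimension needed for algebraically decaying memory. These results concern targets that depend on the distant past. Our bounds apply even when the target depends on one word, and they allow a nonlinear readout at unlimited precision.

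**Entropy and volume growth.** Inequalities between entropy and sums of logarithms of eigenvalues are classical. Examples include the data-rate theorem of control (Tatikonda and Mitter, 2004) and the entropy bounds for piecewise affine maps of Buzzi (1997) and Kruglikov and Rypdal (2006). The infinite-length case of Theorem 4.2 is an inequality of this kind for the reversed recurrence. Those results take a long-time limit for a fixed system. We need a finite-length estimate that is uniform over all weights, and this estimate produces the scale $\sqrt N$.

**Sources of the techniques.** Polynomials of degree $O(\sqrt N)$ that isolate an endpoint of $\{0,\dots,N\}$ appear in Borwein et al. (1999). Lemma A.2 is a variant of Turán's first main theorem (Turán, 1984). The idea in Lemma A.1 of adding an independent sample from a popular level set comes from work on subset sums by Nederlof et al. (2021) and Jain et al. (2021). The comparison of information about the past and the future in Theorem 4.3 is in the spirit of Still et al. (2012). We prove the versions that we use.

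## 3 Preliminaries on language modelling

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and Kullback–Leibler divergence, and $x_{a:b}=(x_a,\dots,x_b)$.

### 3.1 $n$-gram languages

Fix a vocabulary $\mathcal W$ of size $d\ge2$ and an integer $n\ge2$. Put $r=n-1$.

**Definition 3.1.** A *rule graph* has a set $\mathcal P\subset\mathcal W^r$ of $K\ge2$ *contexts* as its vertices. Each edge has the form $w_{1:r}\to w_{2:r+1}$. A sequence of at least $r$ words is *valid* if its successive windows of length $r$ form a walk.

We assume throughout that the graph is *primitive*, meaning that some power of its adjacency matrix is positive. The *entropy* $h_{\rm top}>0$ of the language is the logarithm of the spectral radius of that matrix. The *full language* allows all $n$-grams and has $h_{\rm top}=\log d$. $\blacksquare$

**Definition 3.2.** An *$n$-gram model* $f$ assigns a probability vector $f(s)$ on $\mathcal W$ to each $s\in\mathcal P$.

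- It is *separating* if contexts with different last words receive different vectors. Its *gap* $\gamma$ is the least $\ell_1$ distance between two such vectors.
- It is *smoothed* if the language is full and all its probabilities are positive. $\blacksquare$

**Definition 3.3.** A *source* is a stationary Markov chain $(s_t)_{t\in\mathbb Z}$ on $\mathcal P$ whose positive transitions are exactly the edges of the rule graph. It emits the last word $x_t$ of $s_t$, so that $s_t=x_{t-r+1:t}$. $\blacksquare$

A smoothed model generates a source. Every primitive rule graph also carries a source with entropy rate $h_{\rm top}$ (Parry, 1964).

### 3.2 State space language models

We use the architecture of Nandakumar et al. (2025). We omit their additional output symbol, which plays no role here.

**Definition 3.4.** An SSM of *width* $m$ has an embedding $E:\mathcal W\to\mathbb R^e$, real matrices $A,B,C$ and a bias $b$. It computes
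$$h_0=0,\qquad h_t=Ah_{t-1}+BE(x_t)\in\mathbb R^m,\qquad p_t=\operatorname{softmax}\big(C\sigma(h_t+b)\big),$$
where $\sigma$ is the coordinatewise ReLU. For $r\le N\le\infty$, it is *$\epsilon$-equivalent to $f$ up to length $N$* if
$$\|p_t-f(x_{t-r+1:t})\|_1<\epsilon$$
for every valid sequence $x_{1:t}$ with $t\le N$. $\blacksquare$

**Definition 3.5.** If $A$ has eigenvalues $\lambda_1,\dots,\lambda_m$, counted with multiplicity, its *contraction* is
$$\Lambda(A)=\sum_{i=1}^m\max\Big\{0,\log\frac1{|\lambda_i|}\Big\}.\qquad\blacksquare$$

A nilpotent matrix has infinite contraction, and an orthogonal matrix has none.

## 4 Main results

### 4.1 Statement: overview

Fix $f$ and $\epsilon$. Let $m^*(\rho,N)$ be the least width of an SSM that is $\epsilon$-equivalent to $f$ up to length $N$ and has all its eigenvalues of modulus at least $\rho$. It is infinite if no such SSM exists.

**Theorem 4.1.** *Let $f$ be separating, or smoothed and non-constant. Let $\epsilon>0$ be sufficiently small in terms of $f$.*

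*(a) For $1/2\le\rho\le1$ and $r\le N\le\infty$,*
$$m^*(\rho,N)=\Theta\Big(\min\Big\{\sqrt N,\ \frac1{1-\rho}\Big\}\Big).$$
*The constants depend only on the language and on $f$. Both sides are infinite when $(\rho,N)=(1,\infty)$. In all other cases, the upper bound is attained with $A$ equal to $\rho$ times an orthogonal matrix.*

*(b) If $f$ is separating and the language is full, then as $\rho\uparrow1$,*
$$m^*(\rho,\infty)=(1+o(1))\frac{\log d}{1-\rho}.$$

The lower bounds follow from two statements about arbitrary spectra. In both, $\tau=m^2/N$, and $c_f$ depends only on the language and on $f$.

**Theorem 4.2.** *Let $f$ be separating with gap $\gamma$, and let $\epsilon\le\gamma/3$. Every SSM of width $m$ that is $\epsilon$-equivalent to $f$ up to a finite length $N$ satisfies*
$$\Lambda(A)\ \ge\ h_{\rm top}-c_f\,\tau\log(2+1/\tau).$$
*In particular, equivalence at all lengths requires $\Lambda(A)\ge h_{\rm top}$.*

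**Theorem 4.3.** *Let $f$ be smoothed, and let $(x_t)$ be emitted by its source. For any SSM of width $m$, define its gain over the unigram model at position $t$ by*
$$G_t=\max\big\{0,\ H(x_{t+1})-\mathbb E[-\log p_t(x_{t+1})]\big\}.$$
*Then for every finite $N$,*
$$\frac1N\sum_{t=1}^NG_t\ \le\ c_f\big(\Lambda(A)+\tau\log^2(2+1/\tau)\big).$$

**Example.** Take two words, and let $f$ repeat the previous word with probability $2/3$. The nilpotent construction uses two neurons and $A=0$. For small $\epsilon$, an orthogonal matrix requires $\Theta(\sqrt N)$ neurons. With $o(\sqrt N)$ neurons, its average cross-entropy is at least $\log2-o(1)$, which is the loss of a fair coin.

### 4.2 Proof: construction of the state space models

**Proposition 4.4.** *Let $f$ be any $n$-gram model and let $\epsilon>0$. There are SSMs with embedding dimension one that are $\epsilon$-equivalent to $f$ in each of the following settings. Here $Q$ denotes an orthogonal matrix.*

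*(a) Up to length $N$, with $A=\rho Q$ and width*
$$2K+O\big(n\log d\cdot\min\{\sqrt N,1/(1-\rho)\}\big),$$
*for any $0<\rho\le1$ with $(\rho,N)\ne(1,\infty)$. The implied constant is absolute.*

*(b) At all lengths, with width $2K$ and eigenvalues $\lambda,1,\dots,1$, for any $0<\lambda<1/d$.*

*(c) At all lengths, with $A=\rho Q$ and width at most $(1+o(1))\log d/(1-\rho)$, as $\rho\uparrow1$ with $f$ and $\epsilon$ fixed.*

For (a), we design a linear filter whose output is close to an integer code for the current context. A lookup with $2K$ ReLUs then supplies the logits. Without decay, the filter suppresses old words by cancellation among $O(\sqrt N)$ frequencies.

Part (b) shows that the threshold in Theorem 4.2 is exact on the full language. For a separating model there and $\epsilon\le\gamma/3$, the infimum of $\Lambda(A)$ over all SSMs that are $\epsilon$-equivalent at all lengths is $\log d$.

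### 4.3 Proofs: on running the recurrence backwards

The prediction of an SSM is determined, up to a small error, by the position of $h_t$ relative to finitely many half-spaces (Lemma A.3). The key step is that a short message determines these positions while the input is revealed in reverse order.

**Proposition 4.5.** *Run an SSM with invertible $A$ on a source. Fix $M\ge1$ closed half-spaces in $\mathbb R^m$, and let $\chi_t$ record which of them contain $h_t$. For each integer $T\ge m^2$, there is a function $Z$ of $x_{1:3T}$ with the following properties.*

1. *For $2T<t\le3T$, the variable $\chi_t$ is a function of $(Z,\ x_{1:2T},\ x_{t+1:3T})$.*
2. *With an implied constant depending only on the source and on $d$,*
$$H(Z)\le(T+m^2)\Lambda(A)+O\big(m^2\log(2T/m^2)+m\log(2MT)\big).$$

If $\chi_t$ identifies $x_t$, then the message lets us decode $x_{3T},x_{3T-1},\dots,x_{2T+1}$ in turn. Its entropy must therefore be at least that of $T$ words, which gives Theorem 4.2.

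Since the weights are arbitrary reals, there is no given precision at which to round the state. We assign each half-space its own precision, namely the smallest distance from its boundary within which the state falls with non-negligible probability. Rounding at this scale rarely changes the side on which the state lies.

Lemma A.1 shows that concentration at this scale forces the rounded coordinate to have small entropy. Lemma A.2 then bounds the additional precision needed for $T$ backward steps. This cost is $T\Lambda(A)$, plus a term of order $m^2\log(2T/m^2)$ when $\Lambda(A)$ is bounded.

### 4.4 Extensions to deeper readouts and recurrent neural networks

The lower bounds use the readout only through the number of half-spaces in Lemma A.3. Theorems 4.2 and 4.3 therefore also hold for ReLU readouts of any depth with $O(m)$ units. The infinite-length conclusion of Theorem 4.2 holds for every finite ReLU readout.

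A nonlinearity inside the recurrence removes the obstruction.

**Proposition 4.6.** *For every $n$-gram model $f$ and every $\epsilon>0$, there is an RNN*
$$h_0=0,\qquad h_t=\sigma(Ah_{t-1}+BE(x_t)+b),\qquad p_t=\operatorname{softmax}(Ch_t)$$
*of width $2Kn$, with $A$ a permutation matrix, that is $\epsilon$-equivalent to $f$ at all lengths.*

## 5 Discussion: limitations and further directions

**The threshold for other languages.** We prove that the threshold $h_{\rm top}$ is exact only for the full language. For a separating model on another primitive language, the infimal contraction lies between $h_{\rm top}$ and $\log d$, and we do not know its value. We also do not determine the leading constant in the $\sqrt N$ bound.

**Languages with bounded sentences.** The lower bounds need arbitrarily long valid sequences. They do not apply to the finite template language in the experiments of Nandakumar et al. (2025).

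**Generalized state space models.** Our argument concerns one recurrent layer with a fixed transition matrix. With input-dependent transitions or several recurrent layers, the state need not be a sum of contributions from individual words, and Lemma A.1 does not apply.

## 6 Conclusion

Nilpotency is not needed for a one-layer SSM to express an $n$-gram model. A single eigenvalue below $1/d$ suffices at all lengths, and an orthogonal matrix of dimension $O(\sqrt N)$ suffices up to length $N$. For separating models on the full language, the first threshold is exact and the second is optimal up to a constant factor.

## Appendix A

### A.1 On concentration and entropy

Fix a source with transition matrix $P$ and stationary law $\pi$. By primitivity, we can choose an integer $L\ge1$ and $\kappa>0$ such that:

- every entry of $P^L$ is at least $2\kappa$;
- every entry of $\pi$, and every positive entry of every power of $P$, is at least $\kappa$.

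**Lemma A.1.** *Let $g_1,\dots,g_\ell:\mathcal P\to\mathbb R$, $\theta\in\mathbb R$ and $0<p\le1$. Suppose that*
$$\Pr\Big(\Big|\sum_{t=1}^\ell g_t(s_t)-\theta\Big|\le1\Big)\ge p.$$
*Then for every interval $\mathcal I\subset\{1,\dots,\ell\}$,*
$$H\Big(\Big\lfloor\sum_{t\in\mathcal I}g_t(s_t)\Big\rfloor\Big)=O(\log(2/p)).$$
*The implied constant depends only on the source.*

*Proof.* **Step 1: reduction to the whole interval.** Condition on the states indexed by $\{0,\dots,\ell+1\}\setminus\mathcal I$. For some outcome, the sum over $\mathcal I$ lies within $1$ of a fixed number with conditional probability at least $p$.

By the Markov property, this conditional probability is unchanged if we condition only on the two states adjacent to $\mathcal I$. Their values occur with probability at least $\kappa^2$. The hypothesis thus holds for the sum over $\mathcal I$, with $\kappa^2p$ in place of $p$. We may therefore assume that $\mathcal I=\{1,\dots,\ell\}$.

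**Step 2: two independent paths.** Let $\mu$ be the law of $s_{1:\ell}$, and put $S(X)=\sum_i g_i(X_i)$. Let $X\sim\mu$ and $U=\lfloor S(X)\rfloor$. Independently, draw $Y$ from $\mu$ conditioned on $|S-\theta|\le1$.

Let $\alpha_i$ be the conditional law of $X_i$ given $(U,X_{<i})$, and $\beta_i$ that of $Y_i$ given $Y_{<i}$. Put
$$a_i=D(\alpha_i\,\|\,P(X_{i-1},\cdot)),\qquad b_i=D(\beta_i\,\|\,P(Y_{i-1},\cdot)),$$
using $\pi$ as the reference law when $i=1$. The chain rule gives
$$\sum_i\mathbb Ea_i=I(U;X)=H(U),\qquad \sum_i\mathbb Eb_i\le\log(1/p).\tag{1}$$

Let $V_i$ be the unordered pair $\{X_i,Y_i\}$, with multiplicity. The sequence $V$ determines $S(X)+S(Y)$, so it leaves at most three possible values for $U$. Hence
$$I(U;V)\ge H(U)-\log3.\tag{2}$$

Let $\nu$ be the law that $V$ would have under $\mu\otimes\mu$. By symmetry, $\nu$ is the law of a Markov chain on unordered pairs. The chain rule and convexity of $D$ give
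$$I(U;V)\le\mathbb E\,D(\operatorname{law}(V\mid U)\,\|\,\nu)\le\sum_i\mathbb E\Delta_i.\tag{3}$$
Here $\Delta_i$ is the divergence between the images of $\alpha_i\otimes\beta_i$ and $P(X_{i-1},\cdot)\otimes P(Y_{i-1},\cdot)$ under forgetting the order, again with $\pi$ when $i=1$. By data processing, $\Delta_i\le a_i+b_i$.

**Step 3: a saving when the paths meet.** Suppose that $X_{i-1}=Y_{i-1}$, and let $q=P(X_{i-1},\cdot)$. Put $\omega=\frac12(\alpha_i\otimes\beta_i+\beta_i\otimes\alpha_i)$. Since $\omega$ and $q\otimes q$ are symmetric,
$$\Delta_i=D(\omega\|q\otimes q)=a_i+b_i-D(\alpha_i\otimes\beta_i\|\omega).$$
Projecting to the first coordinate and applying Pinsker's inequality bounds the last divergence below by $\frac18\|\alpha_i-\beta_i\|_1^2$. Moreover,
$$\|\alpha_i-\beta_i\|_1^2\ge\tfrac12\|\alpha_i-q\|_1^2-\|\beta_i-q\|_1^2\ge\tfrac\kappa2a_i-2b_i.$$
The last step uses Pinsker's inequality for $b_i$ and the chi-square bound $a_i\le\|\alpha_i-q\|_1^2/\kappa$. Thus for every $i\ge2$,
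$$\Delta_i\le a_i+\tfrac54b_i-\tfrac\kappa{16}\,a_i\mathbf 1[X_{i-1}=Y_{i-1}].$$
Combining this with (1)–(3) and cancelling $H(U)$, we obtain
$$\sum_{i\ge2}\mathbb E\big[a_i\mathbf 1[X_{i-1}=Y_{i-1}]\big]=O(\log(2/p)).\tag{4}$$

**Step 4: the paths meet often.** Call $i$ *good* if $i\ge L+2$ and $\sum_{j=i-L}^{i-1}\mathbb Eb_j\le2\kappa^2$. This sum is the divergence between the law of $Y_{1:i-1}$ and the law obtained by extending $Y_{1:i-L-1}$ with $L$ steps of $P$.

For good $i$, Pinsker's inequality bounds their total variation distance by $\kappa$. Hence $\Pr(Y_{i-1}=s)\ge\kappa$ for every $s$. Since $Y$ is independent of $X$, the $i$-th term of (4) is at least $\kappa\mathbb Ea_i$.

By (1), at most $L+1+L\log(1/p)/(2\kappa^2)$ indices are not good. Each has $\mathbb Ea_i=I(U;X_i\mid X_{<i})\le\log K$. Summing over all indices gives $H(U)=O(\log(2/p))$. $\square$

### A.2 On negative powers of the transition matrix

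**Lemma A.2.** *Let $G$ be a real linear operator in dimension at most $m$, whose eigenvalues have modulus at least $\rho\in(0,1]$. Let $T\ge m^2$ and $0\le j\le T$ be integers. Then there are real coefficients $c_i$ with*
$$G^{-j}=\sum_{i=0}^{m^2-1}c_iG^i,\qquad \sum_i|c_i|\le\Big(\frac{4eT}{m^2}\Big)^m\rho^{-(T+m^2)}.$$

*Proof.* List the eigenvalues of $G^{-m}$ as $w_1,\dots,w_m$, adding zeros if necessary. They have modulus at most $w=\rho^{-m}\ge1$. Put $\ell=\lceil j/m\rceil+m-1$, so that $\ell\le2T/m$ and $m\ell<j+m^2$.

By Newton's interpolation formula, the remainder of $z^\ell$ modulo the real polynomial $\prod_i(z-w_i)$ is
$$R(z)=\sum_{i=0}^{m-1}\mathsf h_{\ell-i}(w_1,\dots,w_{i+1})\prod_{l=1}^{i}(z-w_l).$$
Here $\mathsf h_{\ell-i}$ is the complete homogeneous symmetric polynomial, a sum of $\binom\ell i$ monomials. The absolute values of the coefficients of $R$ therefore sum to at most
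$$\sum_{i<m}\binom\ell iw^{\ell-i}(2w)^i\le2^m\Big(\frac{2eT}{m^2}\Big)^mw^\ell,$$
and $w^\ell\le\rho^{-(T+m^2)}$.

By Cayley–Hamilton, $G^{-m\ell}=R(G^{-m})$. Multiply by $G^{m\ell-j}$. The resulting exponents are $m(\ell-a)-j$ for $0\le a<m$, and all lie between $0$ and $m^2-1$. $\square$

### A.3 Proof of Proposition 4.5

Write $u(w)=BE(w)$ and $p=1/(MT^2)$. In this proof, $t$ ranges over $2T<t\le3T$.

**Step 1: a scale for each half-space.** Write a half-space as $\{h:vh\ge\theta\}$, where $v$ is a row vector. Only finitely many states occur up to time $3T$. We can therefore decrease $\theta$ slightly so that none lies on the boundary, without changing any $\chi_t$.

Let $\delta>0$ be the least number such that $\Pr(|vh_t-\theta|\le\delta)\ge p$ for some $t$. Rescale $v$ and $\theta$ so that $\delta=1$. Then
$$\Pr(|vh_t-\theta|<1)<p\quad\text{for every }t,\tag{5}$$
$$\Pr(|vh_{t^*}-\theta|\le1)\ge p\quad\text{for some }t^*\in(2T,3T].\tag{6}$$
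We do this separately for each half-space.

**Step 2: coordinates of small entropy.** Put
$$g=\sum_{k=0}^{T-1}A^ku(x_{3T-k}),\qquad\text{so that}\qquad h_{3T}=A^Th_{2T}+g,$$
where $A^T$ is the $T$-th power of $A$. Let $\Phi$ consist of all rows $vA^i$, where $v$ belongs to one of the half-spaces and $0\le i<m^2$.

By stationarity, $vA^ig$ has the same law as $\sum_{k=i}^{i+T-1}vA^ku(x_{t^*-k})$. Since $i+T\le2T<t^*$, this is a sum of consecutive terms of $vh_{t^*}$. Lemma A.1 and (6) give
$$H(\lfloor\phi g\rfloor)=O(\log(2MT))\qquad\text{for every }\phi\in\Phi.\tag{7}$$

Let $\mathcal U$ be the span of $\Phi$, and let $k\le m$ be its dimension. By Cayley–Hamilton, $\mathcal U$ is invariant under right multiplication by $A$, and hence by $A^{-1}$.

Choose a basis $\phi_1,\dots,\phi_k\in\Phi$ of maximal volume, and give $\mathcal U$ the inner product that makes this basis orthonormal. By Cramer's rule, every element of $\Phi$ has coordinates in $[-1,1]$. Its norm is therefore at most $\sqrt m$.

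**Step 3: coordinates adapted to the spectrum.** Order the eigenvalues of $A$ on $\mathcal U$ so that $|\lambda_1|\le\dots\le|\lambda_k|$, and put $\rho_i=\min\{1,|\lambda_i|\}$. Then $\sum_i\log(1/\rho_i)\le\Lambda(A)$.

Let $\mathcal U_i$ be the real invariant subspace belonging to the eigenvalues of modulus less than $|\lambda_i|$. These subspaces are nested, and $\dim\mathcal U_i<i$. There is thus an orthonormal basis $e_1,\dots,e_k$ of $\mathcal U$ with $e_i\perp\mathcal U_i$.

Apply Lemma A.2 to the operator induced on $\mathcal U/\mathcal U_i$. For $0\le j\le T$, it expresses $vA^{-j}$, modulo $\mathcal U_i$, as a combination of elements of $\Phi$. Taking the inner product with $e_i$ gives
$$|\langle vA^{-j},e_i\rangle|\le R_i:=\sqrt m\Big(\frac{4eT}{m^2}\Big)^m\rho_i^{-(T+m^2)}.\tag{8}$$

Define
$$Z_0=\big(\lfloor mR_i\,e_ig\rfloor\big)_{i\le k}.$$
It determines each $e_ig$ with error less than $1/(mR_i)$. By (8), it determines every $vA^{-j}g$ with error less than $1$.

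Given $\lfloor\phi_1g\rfloor,\dots,\lfloor\phi_kg\rfloor$, each $e_ig$ lies in a known interval of length at most $\sqrt m$. The $i$-th entry of $Z_0$ then has at most $3m^{3/2}R_i$ possible values. By (7),
$$\begin{aligned}H(Z_0)&\le O(m\log(2MT))+\sum_i\log(3m^{3/2}R_i)\\&\le(T+m^2)\Lambda(A)+O\big(m^2\log(2T/m^2)+m\log(2MT)\big).\end{aligned}$$

**Step 4: decoding.** For $j=3T-t$, reversing the recurrence gives
$$h_t=A^{-j}g+A^{T-j}h_{2T}-\sum_{l=0}^{j-1}A^{l-j}u(x_{3T-l}).$$
Hence $(Z_0,x_{1:2T},x_{t+1:3T})$ determines each $vh_t$ with error less than $1$. This gives the correct value of $\chi_t$ unless $|vh_t-\theta|<1$ for some half-space.

By (5), the probability that this exception occurs for any half-space and any $t$ is at most $MTp=1/T$. Let $Z_1=x_{2T+1:3T}$ on that event, and let $Z_1$ be a blank symbol otherwise. Then $H(Z_1)\le\log2+\log d$. The variable $Z=(Z_0,Z_1)$ has both required properties. $\square$

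### A.4 Proof of the main results

**Lemma A.3.** *For every SSM and integer $J\ge1$, there are at most $m+2^md^2J$ closed half-spaces with the following property. Two states that lie in the same half-spaces give predictions at $\ell_1$ distance at most $2d/J$. For a readout of any depth with $k$ ReLU units, $2^k(k+d^2J)$ half-spaces suffice.*

*Proof.* The $m$ conditions $(h+b)_i\ge0$ determine the set $S$ of active neurons. For each $S$, the logits are given by an affine function $y^S(h)$. Add the conditions
$$y^S_w(h)-y^S_{w'}(h)\ge\log(j/J)$$
for all $S$, all words $w,w'$ and $1\le j\le J$. Discard conditions that do not depend on $h$.

Two states satisfying the same conditions have the same active set. Taking $j=J$ shows that they have a common most likely word $w^*$. Let $q$ and $q'$ be their vectors $(\exp(y_w-y_{w^*}))_w$. The entries lie in $(0,1]$, corresponding entries differ by at most $1/J$, and $\|q\|_1\ge1$. Therefore
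$$\Big\|\frac q{\|q\|_1}-\frac{q'}{\|q'\|_1}\Big\|_1\le\frac{2\|q-q'\|_1}{\|q\|_1}\le\frac{2d}J.$$

For a deeper readout, fixing one of the $2^k$ activation patterns makes all $k$ pre-activations affine in $h$. The signs of these $k2^k$ functions determine the true pattern, one layer at a time. The rest of the argument is unchanged. $\square$

*Proof of Theorem 4.2.* We may assume that $\Lambda(A)\le h_{\rm top}$, so $A$ is invertible. Put $T=\lfloor N/3\rfloor$. If $T<\max\{m^2,r\}$, then $\tau\ge1/(3r)$, and the claim holds for large enough $c_f$. Assume otherwise.

Apply Lemma A.3 with $J=\lceil6d/\gamma\rceil$, so that $\log M=O(m)$. Suppose that two valid sequences of length at most $N$ give states in the same half-spaces. Their target distributions differ by less than $2\epsilon+\gamma/3\le\gamma$, so their last words agree. Thus $\chi_t$ determines $x_t$ for $r\le t\le N$.

Apply Proposition 4.5 to a source of entropy rate $h_{\rm top}$. By downward induction on $t$, the pair $(Z,x_{1:2T})$ determines $x_{2T+1:3T}$. Hence
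$$Th_{\rm top}=H(x_{2T+1:3T}\mid x_{1:2T})\le H(Z)\le T\Lambda(A)+O\big(m^2\log(2T/m^2)\big).$$
Here we used $m^2\Lambda(A)=O(m^2)$ and
$$m\log T\le m^2\log(T/m^2)+2m^2.\tag{9}$$
Dividing by $T$, and using $N/6\le T\le N/3$, proves the inequality. Letting $N\to\infty$ gives the last assertion. $\square$

*Proof of Theorem 4.3.* We may assume that $A$ is invertible. We first show that for every $T\ge m^2$,
$$\sum_{2T<t\le3T}G_t=O\big(T\Lambda(A)+m^2\log(2T/m^2)\big).\tag{10}$$
Use Lemma A.3 with $J=T$, and take $Z$ from Proposition 4.5. By (9), $H(Z)$ is bounded by the right side of (10).

**Step 1: from gain to information.** Put $\eta=2d/T$. For each possible value of $\chi_t$, choose the prediction $p'$ of one state with that value. Then $\tilde p=(p'+\eta\mathbf 1)/(1+d\eta)$ is a probability vector determined by $\chi_t$, and $p_t\le(1+d\eta)\tilde p$ coordinatewise. The loss is therefore at least $H(x_{t+1}\mid\chi_t)-d\eta$. Writing $F=x_{1:2T}$, we obtain
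$$G_t\le I(F;x_{t+1})+I(\chi_t;x_{t+1}\mid F)+2d^2/T.\tag{11}$$

**Step 2: mixing.** Let $f_{\min}$ be the least probability in $f$, and put $\beta=(df_{\min})^r>0$. The kernel $P^r$ is a mixture that, with probability $\beta$, outputs a uniform context independent of its input. Mutual information is convex in the channel. So for any function $Y$ of $x_{1:t}$,
$$I(Y;s_{t+r})\le(1-\beta)I(Y;s_t).\tag{12}$$
For $t\ge2T$, this also holds conditionally on $F$. Iterating (12) gives
$$I(F;x_{t+1})\le I(F;s_t)\le(1-\beta)^{\lfloor(t-2T)/r\rfloor}\,r\log d.$$
The first and third terms of (11) thus contribute $O(1)$ to (10).

**Step 3: the remaining term.** Put $\xi_t=I(Z;x_t\mid F,x_{t+1:3T})$ for $2T<t\le3T$. By the chain rule, $\sum_t\xi_t\le H(Z)$. For $2T+r\le t\le3T-r$,
$$\begin{aligned}
\xi_{t-r+1}+\dots+\xi_t&=I(Z;s_t\mid F,x_{t+1:3T})\\
&\ge I(\chi_t;s_t\mid F,x_{t+1:3T})\\
&=I(\chi_t;s_t\mid F)-I(\chi_t;s_{t+r}\mid F)\\
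&\ge\beta\,I(\chi_t;s_t\mid F)\ \ge\ \beta\,I(\chi_t;x_{t+1}\mid F).
\end{aligned}$$
The second line uses property 1 of Proposition 4.5. The third uses the Markov property at times $t$ and $t+r$, together with $s_{t+r}=x_{t+1:t+r}$. The fourth uses (12) and data processing.

For these positions, the middle terms of (11) sum to at most $rH(Z)/\beta$. At most $2r$ positions remain, and each has $G_t\le\log d$. This proves (10).

**Step 4: summing over scales.** Put $T_0=2m^2$ and $T_{i+1}=\lfloor3T_i/2\rfloor$. The intervals $(2T_i,3T_i]$ cover all positions beyond $4m^2$. There are $O(\log(2+1/\tau))$ indices with $2T_i<N$, and the corresponding $T_i$ sum to $O(N)$. Sum (10) over these indices, add $4m^2\log d$ for the initial positions, and divide by $N$. $\square$

*Proof of Theorem 4.1.* The upper bounds are parts (a) and (c) of Proposition 4.4.

For the lower bound in (a), first let $N$ be finite. We claim that $\max\{\Lambda(A),\tau\}\ge c$ for some $c>0$ depending only on the language and $f$. For separating $f$, this follows from Theorem 4.2.

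If $f$ is smoothed and non-constant, then $I_0=I(s_t;x_{t+1})>0$. Equivalence gives $p_t\ge(1-\epsilon/f_{\min})f(s_t)$ coordinatewise. For small $\epsilon$, we therefore have $G_t\ge I_0/2$ whenever $r\le t\le N$. These are at least a fraction $1/r$ of all positions, so the claim follows from Theorem 4.3.

Now $\Lambda(A)\le m\log(1/\rho)\le2m(1-\rho)$. The claim thus gives $m=\Omega(\min\{\sqrt N,1/(1-\rho)\})$. Letting $N\to\infty$ covers infinite length.

For (b), Theorem 4.2 gives $m\log(1/\rho)\ge\log d$, and $\log(1/\rho)\sim1-\rho$. $\square$

### A.5 Proof of Proposition 4.4

Number the words by a bijection $\iota:\mathcal W\to\{0,\dots,d-1\}$, and use $\iota$ as the embedding. For each context $s$, choose logits $y(s)$ with $\|\operatorname{softmax}(y(s))-f(s)\|_1<\epsilon$.

We use the following *lookup*. A vector-valued function that is constant on each of $K$ disjoint compact intervals agrees there with a sum of $2K$ terms $c_i\sigma(z+\theta_i)$. To obtain it, place one ramp, a difference of two ReLUs, in the gap to the left of each interval.

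The next lemma fits an arbitrary shallow readout into Definition 3.4.

**Lemma A.4.** *Let $z_0=0$ and $z_t=\rho Qz_{t-1}+u\,\iota(x_t)$, where $Q$ is an orthogonal $k\times k$ matrix. For rows $v_i$, scalars $\theta_i$ and vectors $c_i\in\mathbb R^d$, the logits $\sum_{i=1}^qc_i\sigma(v_iz_t+\theta_i)$ are computed by an SSM of width $k+q$ whose transition matrix is $\rho$ times an orthogonal matrix.*

*Proof.* By positive homogeneity of $\sigma$, we may rescale so that the matrix $V$ with rows $v_i$ has norm at most $1$. Put
$$R=\begin{pmatrix}V\\(\mathrm{Id}-V^\top V)^{1/2}\end{pmatrix},\qquad Q'=RQR^\top+\mathrm{Id}-RR^\top.$$
Then $R^\top R=\mathrm{Id}$, the matrix $Q'$ is orthogonal, and $Q'R=RQ$. With $A=\rho Q'$ and $B=Ru$, we get $h_t=Rz_t$. The first $q$ coordinates of $h_t$ are the numbers $v_iz_t$. $\square$

*Proof of (a).* It suffices to find a sequence $\psi(k)=vQ^ku$, with $Q$ orthogonal of the required dimension, such that
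$$\sum_{0\le k<N}\big|\rho^k\psi(k)-d^k\mathbf 1[k<r]\big|\le\frac1{3d}.\tag{13}$$
Indeed, for $r\le t\le N$, the number $vz_t$ is then within $1/3$ of the integer
$$\operatorname{code}(x_{t-r+1:t})=\sum_{k<r}d^k\iota(x_{t-k}).$$
Distinct contexts have distinct codes, so the lookup and Lemma A.4 complete the construction. We give two choices of $\psi$ and use the one of smaller dimension.

**A periodic filter, for $\rho<1$.** Let $L=\max\{r,\lceil\log(4d^n)/\log(1/\rho)\rceil\}$. Define $\psi(k)=(d/\rho)^k$ for $0\le k<r$ and $\psi(k)=0$ for $r\le k<L$, and extend with period $L$. A cyclic permutation matrix of dimension $L=O(n\log d/(1-\rho))$ realizes $\psi$. The left side of (13) is at most $d^r\rho^L/(1-\rho^L)\le1/(3d)$.

**A trigonometric filter, for $N<\infty$.** Let $q=\lceil2\sqrt N\rceil$. There is a polynomial $\mathcal F$ of degree $q-1$ with
$$\mathcal F(\sin^2\varphi)=\Big(\frac{\sin q\varphi}{q\sin\varphi}\Big)^2.$$
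It satisfies $\mathcal F(0)=1$ and $0\le\mathcal F(z)\le1/(q^2z)$ on $(0,1]$.

Put $\varsigma(k)=\sin(\pi k/(2N))$, so that $k/N\le\varsigma(k)\le2k/N$ for $0\le k\le N$. With $a=n+\lceil n\log_4d\rceil$, define for $0\le j<r$
$$\psi_j(k)=\mathcal F(\varsigma(k-j))^a\prod_{i=0}^{j-1}\frac{\varsigma(k-i)}{\varsigma(j-i)}.$$
Then $\psi_j(k)=0$ for $0\le k<j$, and $\psi_j(j)=1$. For $l\ge1$ with $j+l<N$,
$$|\psi_j(j+l)|\le(4l)^{-a}\,2^j\binom{j+l}j\le(4l)^{j-a}\le d^{-n}(4l)^{-2}.$$

Take $\psi=\sum_{j<r}(d/\rho)^j\psi_j$. Since $\rho\le1$, the left side of (13) is at most $d^{r-n}\sum_{l\ge1}(4l)^{-2}<1/(9d)$.

Finally, $\psi$ is a real trigonometric polynomial in $\pi k/(2N)$ of degree at most $aq+r$. It is realized by a direct sum of planar rotations and one fixed coordinate, of total dimension $O(n\log d\,\sqrt N)$. $\square$

*Proof of (b).* Let $z_t=\lambda z_{t-1}+\iota(x_t)$, and put $\eta=(d-1)\lambda/(1-\lambda)<1$. The last $r$ words confine $z_t$ to the interval
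$$\sum_{k<r}\lambda^k\iota(x_{t-k})+[0,\lambda^{r-1}\eta].$$
If the most recent disagreement between two contexts is at lag $j$, their intervals are at distance at least $\lambda^j(1-\eta)>0$. The lookup therefore applies.

In dimension $2K$, take $B=\mathbf 1$ and $A=\mathrm{Id}-(1-\lambda)\mathbf 1\mathbf 1^\top/(2K)$. Then $h_t=z_t\mathbf 1$, and $A$ has the stated eigenvalues. $\square$

*Proof of (c).* Fix $\lambda\in(0,1/d)$ and define $\eta<1$ as in (b). Let $Q$ be the cyclic shift in dimension $L=\max\{r,\lceil\log\lambda/\log\rho\rceil\}$, and write the input into coordinate $0$.

For $j<r\le t$, coordinate $j$ of $z_t$, divided by $\rho^j$, equals
$$\sum_{i\ge0:\ j+iL<t}\rho^{iL}\iota(x_{t-j-iL})\ \in\ [\iota(x_{t-j}),\ \iota(x_{t-j})+\eta].$$
These $r$ numbers place the contexts in disjoint compact boxes that do not depend on $\rho$. The function equal to $y(s)$ on the box of $s$ is continuous on their union.

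Networks with one hidden ReLU layer approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Hence a number of ReLUs independent of $\rho$ gives $\epsilon$-equivalence. By Lemma A.4, the width is $\log(1/\lambda)/\log(1/\rho)+O_{f,\epsilon,\lambda}(1)$. Let $\rho\uparrow1$, and then let $\lambda\uparrow1/d$. $\square$

### A.6 Extension to RNNs

*Proof of Proposition 4.6.* By the lookup, it suffices to compute $\sigma(\operatorname{code}(x_{t-r+1:t})+\theta)$ for $2K$ values of $\theta$. For each value, use a cycle of $n=r+1$ neurons:
$$\begin{aligned}
h^{(0)}_t&=\sigma\big(h^{(r)}_{t-1}-d^r-|\theta|\big),\\
h^{(i)}_t&=\sigma\big(h^{(i-1)}_{t-1}+d^{r-i}\iota(x_t)\big)\qquad(1\le i<r),\\
h^{(r)}_t&=\sigma\big(h^{(r-1)}_{t-1}+\iota(x_t)+\theta\big).
\end{aligned}$$
By induction, $h^{(0)}_t=0$ and $h^{(r)}_t\le d^r+|\theta|$ at all times. The intermediate neurons accumulate nonnegative partial sums of the code. Thus $h^{(r)}_t$ has the required value for every $t\ge r$. The transition matrix is a direct sum of cyclic permutations. $\square$
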